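\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent{\em #1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\an}[1]{\left\langle #1 \right\rangle}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Limits of lossy data compression by perceptrons \\
for typical shift-register sources}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A non-monotonic perceptron is predicted to compress independent biased bits at the rate-distortion limit in most cases, and correlated connection vectors have been proposed as a way to extend it to messages with memory. We prove that, for some Markov sources, every choice of the vectors fails. Bits that are flipped with probability $p$ are passed through a nonlinear feedback shift register of length $k$, which preserves the entropy rate $H_2(p)$. The numbers of thresholds per unit and of hidden units per output are arbitrary but fixed. For small $p$, for $10\ln(1/p)\le k\le p^{-1/2}$ and for most feedback functions, every such code of rate at most $H_2(p)\ln(1/p)/[\ln\ln(1/p)]^5$ reproduces almost half of the bits wrongly. This holds for all code lengths, all real connection vectors and exhaustive-search encoding, and also for binary linear codes. For each fixed $0<p<1/2$, long registers and most feedback functions, the perceptron codes stay a positive distance from the rate-distortion function at small distortion. The main tool is a replica inequality derived from M.~Riesz's theorem on Fourier projections.
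\end{abstract}

\maketitle

\section{INTRODUCTION}

Statistical mechanics has contributed a family of codes to lossy data compression. In these codes, each bit of the retrieved message is a simple function of one or a few linear combinations of the compressed bits. Hosaka, Kabashima and Nishimori \cite{HKN} used a perceptron with a non-monotonic transfer function. By the replica method they found that it attains the rate-distortion function of independent biased bits for most parameters. Message-passing encoders \cite{HK}, and versions based on committee and parity machines \cite{MO,CMOO}, followed. Low-density generator-matrix codes \cite{WMM,AMV}, codes made of random gates \cite{CMZ} and polar codes with fixed frozen bits \cite{KU} have decoders of the same general form.

These results concern memoryless sources, whereas the redundancy of real messages lies largely in their correlations. The closing section of Ref.~\cite{HKN} suggests keeping the transfer function and giving the connection vectors correlations that match the source. The suggestion is plausible, since a long code has far more adjustable parameters than any fixed Markov source. If it worked in general, one layer of simple units could replace the sequential decoders that are used for sources with memory \cite{JMW,GNS}.

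The aim of this paper is to show that it does not work in general, and that the loss can be arbitrarily large. We take the biased bits of Ref.~\cite{HKN} and scramble them by a typical feedback shift register. The result is a Markov source with the same entropy rate. Fix the number of thresholds per unit, the number of hidden units per output, and any constant $C$. We prove that there are such sources on which every code operating at $C$ times the {\em lossless} rate gets at least $49\%$ of the bits wrong, while sending nothing gets $50\%$ wrong. These sources have low entropy. A second theorem gives a positive gap, at small distortion, for every entropy rate between zero and one.

Earlier converse results are of a different kind. The bounds of Refs.~\cite{DWR,KudU} for sparse linear codes concern memoryless sources, and the loss they establish vanishes as the degrees grow. Lovett and Viola \cite{LV} used noise stability to show that shallow circuits cannot sample a good error-correcting code, or store it with almost no redundancy; our second theorem builds on their idea. Threshold gates with unrestricted weights can be treated by the simulation of Goldmann, H\aa stad and Razborov \cite{GHR}, but at a cost polynomial in the number of inputs. We cannot afford such a cost, because the source is fixed while the code length is unbounded. We avoid it by using the fact that a half-space is a bounded Fourier multiplier, with a bound that depends on neither the dimension nor the weights. We know of no earlier proof that perceptron codes lose an unbounded factor in rate on Markov sources.

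Section \ref{sec:source} introduces the framework and the sources. In section \ref{sec:codes} we define the codes and state the two theorems. Section \ref{sec:replica} derives an inequality that holds for any source. It is applied in section \ref{sec:rare} to prove the first theorem, and the second is proved in section \ref{sec:any}. The last section discusses the scope of the results.

\section{\label{sec:source}LOSSY COMPRESSION OF CORRELATED MESSAGES}

A message $\bm y=(y^1,\ldots,y^M)\in\{\pm1\}^M$ is drawn from a stationary source. A {\em code} is specified by its decoder, which maps a compressed word $\bm s\in\{0,1\}^N$ to $\tilde{\bm y}(\bm s)\in\{\pm1\}^M$. Its rate and distortion are
\begin{equation}
R=\frac NM,\qquad D=\frac1M\an{\min_{\bm s}d(\bm y,\tilde{\bm y}(\bm s))},
\end{equation}
where $d$ is the Hamming distance and $\an{\cdots}$ denotes expectation. We fix a minimizer $\bm s=\bm s(\bm y)$ for each message. A lower bound on $D$ therefore applies to every encoder, whatever its running time. For an ergodic source, the best trade-off over all codes is the rate-distortion function $R(D)$, and $R(0)$ is the entropy rate \cite{Berger}. Entropies are measured in bits, and $H_2(x)=-x\log_2x-(1-x)\log_2(1-x)$.

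Let $0<p<1/2$ and $k\ge2$, and let $F:\{\pm1\}^{k-1}\to\{\pm1\}$ be a {\em feedback function}. The {\em shift-register source} is defined by
\begin{equation}
y^\mu=\xi^\mu\,y^{\mu-k}\,F(y^{\mu-k+1},\ldots,y^{\mu-1}),\qquad \mu=1,2,\ldots
\label{eq:source}
\end{equation}
The initial symbols $y^{1-k},\ldots,y^0$ are independent fair signs. The signs $\xi^\mu$ are independent of them and of each other, and $P(\xi^\mu=-1)=p$. We call the event $\xi^\mu=-1$ a {\em flip}.

The {\em state} of the register consists of the last $k$ symbols. The {\em key} of a state consists of its last $k-1$ symbols, which form the next argument of $F$. Let $T$ and $\bar T$ be the updates of the state without and with a flip. Two properties follow directly from Eq.~(\ref{eq:source}).
\begin{itemize}
\item[\textbf{(I)}] Both $T$ and $\bar T$ are bijections. The state at any fixed time is therefore uniform, even when all the $\xi^\mu$ are given.
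\item[\textbf{(II)}] If two different states $\sigma$ and $\sigma'$ have the same key, then $T\sigma'=\bar T\sigma$.
\end{itemize}

The source is a stationary ergodic Markov chain of order $k$, all of whose transition probabilities equal $p$ or $1-p$. Given the initial state, $\bm y$ and $\bm\xi$ determine each other. Hence
\begin{equation}
R(D)\le R(0)=H_2(p)
\label{eq:RD}
\end{equation}
for every $F$, and this rate is easily approached by compressing $\bm\xi$ losslessly. Each $y^\mu$ is unbiased, so a code with $N=0$ has $D=1/2$.

\section{\label{sec:codes}PERCEPTRON CODES AND THEIR LIMITS}

A {\em threshold unit} with $K$ thresholds is a function $g(\bm s)=f(\bm x\cdot\bm s)$. Here $\bm x\in\mathbb R^N$ is any connection vector, and $f:\mathbb R\to\{\pm1\}$ is constant on each of at most $K+1$ intervals that partition the line. A code is {\em of type $(K,L)$} if every output has the form
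\begin{equation}
\tilde y^\mu(\bm s)=\Phi^\mu\big(g^\mu_1(\bm s),\ldots,g^\mu_L(\bm s)\big),
\label{eq:code}
\end{equation}
where the $g^\mu_l$ are such units and $\Phi^\mu:\{\pm1\}^L\to\{\pm1\}$ is arbitrary. All vectors, thresholds and functions may vary with $\mu$ and may be chosen with full knowledge of the source.

The code of Ref.~\cite{HKN} uses $f(u)={\rm sign}(\theta-|u|)$. It is of type $(2,1)$ however its connection vectors are correlated, since passing from inputs $\pm1$ to inputs $0,1$ only rescales the vectors and moves the thresholds. Committee and parity machines with $L$ hidden units, and arbitrary gates with $L$ inputs, are also covered.

In the first theorem we also allow {\em modular units}. These are functions $f(\bm a\cdot\bm s \bmod Q)$ with $\bm a\in\mathbb Z^N$, an integer $Q\le K$, and any $f:\mathbb Z_Q\to\{\pm1\}$. With them, type $(2,1)$ includes every binary linear or affine code, whether sparse or dense.

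\begin{theorem}\label{th:main}
For all integers $K,L\ge1$ and every $\epsilon>0$ there is $p_0>0$ with the following property. Let $0<p<p_0$, put $\lambda=\ln(1/p)$, and let $10\lambda\le k\le p^{-1/2}$. For all but a fraction $2\sqrt p$ of the feedback functions, every code of type $(K,L)$, of any length and with modular units allowed, satisfies
\begin{equation}
R\le\frac{\lambda}{(\ln\lambda)^5}\,H_2(p)\quad\Longrightarrow\quad D\ge\frac12-\epsilon .
\label{eq:main}
\end{equation}
\end{theorem}

\begin{theorem}\label{th:any}
For all integers $K,L\ge1$ and every $0<p<1/2$ there is $\delta>0$ with the following property. For a fraction of the feedback functions that tends to one as $k\to\infty$, no code of type $(K,L)$ made of threshold units, of any length, has both $R\le H_2(p)+\delta$ and $D\le\delta$.
\end{theorem}

By Eq.~(\ref{eq:RD}), the codes of Theorem~\ref{th:any} have $R>R(D)+\delta$ whenever $D\le\delta$. We add three remarks.

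First, the source has to depend on $(K,L)$ in these statements. The vector $\bm x=(1,2,\ldots,2^{N-1})$ separates all inputs, so any decoder is of type $(2^N,1)$. For a fixed source, sufficiently many thresholds therefore approach $R(D)$ by table lookup.

Second, Theorem~\ref{th:main} also restricts deep networks. Suppose that the outputs are computed as in Eq.~(\ref{eq:code}) from a hidden layer of $N'$ binary units, which may depend on $\bm s$ in any way. Regarding this layer as the compressed word can only lower the distortion. On the sources of Theorem~\ref{th:main}, a distortion below $1/2-\epsilon$ thus requires $N'>MH_2(p)\lambda/(\ln\lambda)^5$, regardless of the earlier layers.

Third, copies of a code can be placed side by side on disjoint sets of inputs. This preserves the type, the rate and, by stationarity, the distortion. In the proofs we may therefore assume that $M$ is an arbitrarily large multiple of any given integer.

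\section{\label{sec:replica}A REPLICA INEQUALITY}

Let $r\ge2$ be an even integer. We consider trigonometric polynomials
\begin{equation}
\Psi(\bm w)=\sum_{\bm s\in\{0,1\}^N}c(\bm s)\,e^{i\bm w\cdot\bm s},\qquad \bm w\in(\mathbb R/2\pi\mathbb Z)^N,
\end{equation}
and write $\|\Psi\|_r^r$ for the average of $|\Psi|^r$ over $\bm w$. For a function $g$ on $\{0,1\}^N$, let $g[\Psi]$ be the polynomial with coefficients $g(\bm s)c(\bm s)$. Let $\mathcal A(g)$ be the least constant such that $\|g[\Psi]\|_r\le\mathcal A(g)\|\Psi\|_r$ for all $\Psi$. Then $\mathcal A$ is a norm, and $\mathcal A(gg')\le\mathcal A(g)\mathcal A(g')$.

We use the theorem of M.~Riesz \cite{Riesz}, with the constant found by Hollenbeck and Verbitsky \cite{HV}: {\em deleting the negative frequencies of a complex trigonometric polynomial in one variable increases its norm $\|\cdot\|_r$ by a factor of at most $1/\sin(\pi/r)\le r/2$.} The passage from one variable to half-spaces in the next proof is classical \cite{RudinBook}.

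\begin{lemma}\label{lem:mult}
Every output of a code of type $(K,L)$, with modular units allowed, satisfies $\mathcal A(\tilde y^\mu)\le A:=(2+Kr)^L$.
\end{lemma}

\begin{proof}
Let $g$ be the indicator of an open or closed half-space. As the cube is finite, we can perturb and rescale the parameters so that $g(\bm s)=\bm 1\{\bm a\cdot\bm s\ge a_0\}$ with $\bm a\in\mathbb Z^N$ and $a_0\in\mathbb Z$. For fixed $\bm w$, deleting the negative frequencies of $t\mapsto e^{-ia_0t}\Psi(\bm w+t\bm a)$ leaves $e^{-ia_0t}g[\Psi](\bm w+t\bm a)$. Hence
\[
\int_0^{2\pi}|g[\Psi](\bm w+t\bm a)|^r\,dt\le(r/2)^r\int_0^{2\pi}|\Psi(\bm w+t\bm a)|^r\,dt .
\]
Averaging over $\bm w$ gives $\mathcal A(g)\le r/2$.

A threshold unit is a constant $\pm1$ plus at most $K$ such indicators with coefficients $\pm2$. Its norm is thus at most $1+Kr$. A modular unit is a combination of the $Q$ characters $e^{2\pi iu\,\bm a\cdot\bm s/Q}$ with coefficients of modulus at most one. A character merely translates $\Psi$, so this unit has norm at most $Q\le1+Kr$. Finally, expand $\Phi^\mu$ as a multilinear polynomial. Its coefficients have modulus at most one, which gives $\mathcal A(\tilde y^\mu)\le\sum_l\binom Ll(1+Kr)^l=A$.
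\end{proof}

The length $N$ of the compressed word enters only through the following standard inequality of Nikolskii type.

\begin{lemma}\label{lem:peak}
$|\Psi(\bm 0)|\le r^{N/r}\|\Psi\|_r$.
\end{lemma}

\begin{proof}
The polynomial $\Psi^{r/2}$ has at most $(r/2+1)^N\le r^N$ frequencies. The Cauchy-Schwarz inequality and Parseval's identity give $|\Psi(\bm 0)|^r\le r^N\|\Psi^{r/2}\|_2^2=r^N\|\Psi\|_r^r$.
\end{proof}

Now let $M=nb$, and divide the positions into $n$ consecutive {\em cells} $C_1,\ldots,C_n$ of length $b$. Let $(\bm z,\bm s)$ be any random pair with $\bm z\in[-1,1]^M$ and $\bm s\in\{0,1\}^N$. In the application, $\bm z$ will be the message with a few cells set to zero. Take $r$ independent replicas $(\bm z_a,\bm s_a)$ of the pair, and define
\begin{equation}
\rho_j=\frac1b\sum_{\mu\in C_j}z^\mu\tilde y^\mu(\bm s),\qquad
q_j=\frac1b\sum_{\mu\in C_j}\prod_{a=1}^rz_a^\mu .
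\end{equation}
The overlap $\rho_j$ measures the quality of retrieval in cell $j$. The multi-overlap $q_j$ does not involve the code.

\begin{proposition}\label{prop:replica}
Let $B>0$, and suppose that $\big\langle\prod_{j\in J}|q_j|\big\rangle\le B^{|J|}$ for every $J\subset\{1,\ldots,n\}$. Then, for every code as in Lemma~\ref{lem:mult} and every $0<\kappa\le1/2$,
\begin{equation}
\frac1n\sum_{j=1}^n\an{\rho_j}\le AB^{1/r}+\kappa+\frac{Rb\ln r}{\kappa r}.
\label{eq:replica}
\end{equation}
\end{proposition}

\begin{proof}
Fix $J$. For a choice $\bm\mu=(\mu_j)_{j\in J}$ of one position $\mu_j\in C_j$ for each $j\in J$, put
\[
\Psi_{\bm\mu}(\bm w)=\Big\langle e^{i\bm w\cdot\bm s}\prod_{j\in J}z^{\mu_j}\Big\rangle,\qquad
G_{\bm\mu}(\bm s)=\prod_{j\in J}\tilde y^{\mu_j}(\bm s).
\]
Let an overline denote the uniform average over $\bm\mu$. Expanding the product of the $\rho_j$, and then using Lemmas~\ref{lem:peak} and \ref{lem:mult} and Jensen's inequality, we find
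\[
\Big|\Big\langle\prod_{j\in J}\rho_j\Big\rangle\Big|
=\Big|\,\overline{G_{\bm\mu}[\Psi_{\bm\mu}](\bm 0)}\,\Big|
\le r^{N/r}A^{|J|}\Big(\,\overline{\|\Psi_{\bm\mu}\|_r^r}\,\Big)^{1/r}.
\]
Write each of the $r$ factors in $|\Psi_{\bm\mu}|^r$ with its own replica and integrate over $\bm w$. This gives
\[
\overline{\|\Psi_{\bm\mu}\|_r^r}
=\Big\langle\bm 1\Big\{\sum_{a\le r/2}\bm s_a=\sum_{a>r/2}\bm s_a\Big\}\prod_{j\in J}q_j\Big\rangle\le B^{|J|}.
\]
With $\tau=AB^{1/r}$, we obtain $|\langle\prod_{j\in J}\rho_j\rangle|\le r^{N/r}\tau^{|J|}$. Multiplying by $\kappa^{|J|}$ and summing over $J$ yields
\[
\Big\langle\prod_{j=1}^n(1+\kappa\rho_j)\Big\rangle\le r^{N/r}(1+\kappa\tau)^n .
\]
Take logarithms, and use Jensen's inequality together with $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. The result is $\kappa\sum_j\an{\rho_j}-\kappa^2n\le(N/r)\ln r+\kappa\tau n$. Since $N=Rbn$, this is Eq.~(\ref{eq:replica}).
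\end{proof}

The comparison of the peak of a polynomial with its $r$th norm follows Rudin's treatment of $\Lambda(r)$ sets \cite{Rudin}. Products of several queries have been used to prove direct product theorems for random access codes \cite{BRW}. Unlike in the replica method, $r$ remains an integer here and no ansatz is made.

\section{\label{sec:rare}EVALUATION FOR RARE FLIPS}

We now prove Theorem~\ref{th:main}. The unknown time of a flip separates the replicas, and a typical feedback function then keeps their multi-overlap small until the next flip.

Let $r$ be the largest even integer not exceeding $\lambda/(10L\ln\lambda)$, and set
\begin{equation}
b=\Big\lceil\frac{\ln r}{rp}\Big\rceil,\qquad \ell=rb,\qquad \beta=3\sqrt{kr/b}.
\end{equation}
Throughout this section $p$ is small in terms of $K$, $L$ and $\epsilon$. For $10\lambda\le k\le p^{-1/2}$ we have $(\ell+1)^4\le p^{-5}$, $2^{-k}\le p^6$ and $\beta\le3rp^{1/4}$. Consequently
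\begin{equation}
4\le r\le b,\qquad \frac{\ln r}r\le pb\le\frac{2\ln r}r,\qquad (\ell+1)^42^{-k}\le p,\qquad 2\beta\le p^{1/5}.
\label{eq:param}
\end{equation}
Moreover $2+Kr\le\lambda$, so that
\begin{equation}
A(2\beta)^{1/r}\le\lambda^Le^{-\lambda/(5r)}\le\lambda^{-L}\le1/\lambda .
\label{eq:tau}
\end{equation}

The {\em fan} of a state $\sigma$ is the following tree with $(\ell+1)^2$ nodes. Its {\em trunk} consists of the states $T^t\sigma$ at times $0\le t\le\ell$. For $1\le u\le\ell$, {\em branch} $u$ results from a single flip at time $u$. It consists of the states $T^t\bar TT^{u-1}\sigma$ at times $u+t$, for $0\le t\le\ell$. We call $\sigma$ {\em regular} if all nodes of its fan have different keys. We write $y^t(\sigma)$ for the last symbol of $T^t\sigma$.

\begin{lemma}\label{lem:typical}
All but a fraction $2\sqrt p$ of the feedback functions have both of the following properties.
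\begin{itemize}
\item[(a)] The fraction of irregular states is at most $\sqrt p$.
\item[(b)] For any $1\le m\le r$ and any distinct regular states $\sigma_1,\ldots,\sigma_m$,
\[
\Big|\sum_{t=1}^b\prod_{a=1}^my^t(\sigma_a)\Big|\le\beta b .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose $\sigma$ and $F$ uniformly and independently. Compare the fan with a {\em free} fan, defined as follows. The first new symbol of branch $u$ is the negative of the trunk symbol at time $u$, and all other symbols, including those of $\sigma$, are independent fair signs. A realization in which all keys differ has the same probability in the two models. Indeed, in the true model it prescribes $\sigma$ and one new value of $F$ for each node that has a successor. It therefore suffices to bound the probability of a repeated key in the free fan.

In the free fan, every symbol is a fair sign given all symbols of earlier times. For two nodes at different times, equality of the keys imposes $k-1$ successive conditions, each of which equates a new symbol with an earlier one. Its probability is $2^{-(k-1)}$. For two nodes at the same time, the paths leading to them carry opposite symbols at the time of their separation. If this time lies within the keys, the keys differ. Otherwise the two paths carry independent fair signs throughout the keys, and the probability is again $2^{-(k-1)}$. By a union bound and Eq.~(\ref{eq:param}), $\sigma$ is irregular with probability at most $(\ell+1)^42^{-k}\le p$. By Markov's inequality, (a) fails for at most a fraction $\sqrt p$ of the functions $F$.

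(b) Fix distinct states $\sigma_1,\ldots,\sigma_m$ and reveal $F$ gradually. In step $t=1,\ldots,b$, reveal its values at the keys of the states $T^{t-1}\sigma_a$. Call the step {\em fresh} if one of these keys occurs only once in this step and has not occurred in any earlier step. Freshness is determined by the earlier steps, and in a fresh step $\prod_ay^t(\sigma_a)$ is a fair sign given the earlier steps. By Azuma's inequality, the sum over fresh steps exceeds $2\sqrt{bkr}$ in modulus with probability at most $2e^{-2kr}$. There are at most $2^{kr+1}$ tuples. Thus, except with probability $4e^{-kr}\le\sqrt p$, this happens for none of them.

It remains to show that, when all $\sigma_a$ are regular, at most $r$ steps are not fresh. There is an index $a$ such that none of $T\sigma_a,\ldots,T^b\sigma_a$ belongs to the tuple. Otherwise, by moving repeatedly from one member to another, we would find a member that returns to itself within $rb=\ell$ steps, contradicting its regularity.

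Fix this $a$, and suppose that step $t$ is not fresh. Then $T^{t-1}\sigma_a$ has the same key as $T^{t'-1}\sigma_{a'}$ for some $(a',t')\ne(a,t)$ with $t'\le t$. Regularity gives $a'\ne a$. The two states are different, since otherwise $\sigma_{a'}=T^{t-t'}\sigma_a$. By property \textbf{(II)},
\[
T^{t'}\sigma_{a'}=\bar TT^{t-1}\sigma_a .
\]
For the remaining steps, the orbit of $\sigma_{a'}$ therefore runs along branch $t$ of the fan of $\sigma_a$, and it never again shows a key of the trunk. So each $a'$ accounts for at most one $t'$. As the trunk keys are distinct, it accounts for at most one $t$. The full sum is hence at most $2\sqrt{bkr}+r\le\beta b$ in modulus.
\end{proof}

From now on, fix $F$ with properties (a) and (b). Let $\nu_j$ be the number of flips in cell $j$. We condition on $\bm\nu=(\nu_1,\ldots,\nu_n)$. The initial state remains uniform, and the positions of the flips are uniform within each cell and independent between cells.

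Call cell $j$ {\em usable} if there is an index $i\ge1$ with $j-r\le i<j$ such that
\[
\nu_i=1,\qquad \nu_{i+1}=\cdots=\nu_j=0 .
\]
This index is unique, and we denote it by $i(j)$. Let $\chi_j=1$ if cell $j$ is usable and the states at the beginnings of cells $i(j)$ and $j$ are both regular. Let $\chi_j=0$ otherwise. Put $z^\mu=\chi_jy^\mu$ for $\mu\in C_j$. The $r$ replicas are drawn independently given the same $\bm\nu$.

\begin{lemma}\label{lem:overlap}
For every $\bm\nu$ and every $J$, we have $\big\langle\prod_{j\in J}|q_j|\;\big|\;\bm\nu\big\rangle\le(2\beta)^{|J|}$.
\end{lemma}

\begin{proof}
The product vanishes unless all cells of $J$ are usable. In that case, split $J$ into the nonempty groups $J_i=\{j\in J:i(j)=i\}$. Each group has at most $r$ members and ends before the next cell that contains a flip. It suffices to show that, given the history of all replicas before cell $i$, the mean of $\prod_{j\in J_i}|q_j|$ is at most $2\beta^{|J_i|}$. The lemma then follows by averaging over the groups from the last to the first.

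If some replica begins cell $i$ in an irregular state, the product is zero. Otherwise, the $b$ possible positions of the flip lead each replica to $b$ different nodes of its fan. The states of the replicas at the end of cell $i$ are thus independent, and each is uniform on a set of $b$ states. If every state occurs an even number of times among them, the replicas can be matched in pairs with equal states. This has probability at most
\[
(r-1)!!\;b^{-r/2}\le(r/b)^{r/2}\le\beta^r\le\beta^{|J_i|},
\]
and on this event we use $|q_j|\le1$.

Off this event, some state occurs an odd number of times. There are no further flips up to the end of $J_i$ and $T$ is a bijection, so the same is true at the beginning of every cell $j\in J_i$. If one of the states there is irregular, then $q_j=0$. If all are regular, cancel the pairs of equal states and apply Lemma~\ref{lem:typical}(b) to obtain $|q_j|\le\beta$.
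\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
A cell $j>r$ can be unusable for three reasons. It may contain a flip, which has probability at most $pb$. The preceding $r$ cells may contain no flip, which has probability at most $e^{-rpb}\le1/r$. The last of them that contains a flip may contain a second one, which has probability at most $pb$. For a usable cell, property \textbf{(I)} and Lemma~\ref{lem:typical}(a) give $P(\chi_j=0\,|\,\bm\nu)\le2\sqrt p$. Therefore
\begin{equation}
1-2D=\frac1M\sum_\mu\an{y^\mu\tilde y^\mu(\bm s)}
\le\frac1n\sum_j\an{\rho_j}+2pb+\frac1r+2\sqrt p+\frac rn .
\end{equation}
By Lemma~\ref{lem:overlap}, Proposition~\ref{prop:replica} applies to the conditional law given $\bm\nu$, with $B=2\beta$. Average the result over $\bm\nu$, use Eqs.~(\ref{eq:param}) and (\ref{eq:tau}), and let $n\to\infty$ by repeating the code. We obtain
\begin{equation}
1-2D\le\frac1\lambda+\kappa+\frac{Rb\ln r}{\kappa r}+\frac{4\ln r+1}r+2\sqrt p .
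\label{eq:final}
\end{equation}
For small $p$ we have $H_2(p)\le2p\lambda$ and $\lambda/(20L\ln\lambda)\le r\le\lambda$. Under the hypothesis in Eq.~(\ref{eq:main}), it follows that
\[
\frac{Rb\ln r}r\le\frac{2p\lambda^2}{(\ln\lambda)^5}\cdot\frac{2(\ln r)^2}{pr^2}\le\frac{1600L^2}{\ln\lambda}.
\]
Choose $\kappa=(\ln\lambda)^{-1/2}$. The right-hand side of Eq.~(\ref{eq:final}) then tends to zero as $p\to0$, uniformly in $k$ and in the code. It is below $2\epsilon$ once $p<p_0(K,L,\epsilon)$.
\end{proof}

\section{\label{sec:any}EVALUATION FOR ANY FLIP PROBABILITY}

The proof of Theorem~\ref{th:any} sets the noise stability of the decoder against the distance between typical messages, as in Ref.~\cite{LV}. There is an additional difficulty. The compressed word of a nearly optimal code is uniform only up to an entropy deficit proportional to $M$, and the encoder might use this deficit to place the units close to their thresholds. Lemma~\ref{lem:pair} deals with this. We begin with the distance property of the source.

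\begin{lemma}\label{lem:distance}
For each $0<p<1/2$ there are $\gamma>0$ and a sequence $\eta_k\to0$ such that the following holds for all but a fraction $\eta_k$ of the feedback functions. There is a set $\mathcal G\subset\{\pm1\}^{2k-1}$, of probability at least $1-\eta_k$ under the source, in which any two words with different middle symbols are at Hamming distance greater than $\gamma k$.
\end{lemma}

\begin{proof}
Choose $p<p'<1/2$ and $0<\gamma<1/4$ with $2H_2(\gamma)<1-H_2(p')$. A word $\bm v$ of length $2k-1$ determines signs $\xi^{k+1},\ldots,\xi^{2k-1}$ through Eq.~(\ref{eq:source}). They involve $k-1$ keys, each of which covers the middle position $k$. Call $\bm v$ {\em quiet} if at most $p'(k-1)$ of these signs are flips. Call it {\em spread} if these keys are pairwise at distance greater than $2\gamma k$.

Draw $F$ uniformly, and then draw $\bm v$ from the source. By the law of large numbers, $\bm v$ is quiet with probability $1-o(1)$. Each spread word has probability exactly $2^{-(2k-1)}$, because its keys are distinct. For a uniformly random word, the distance between two of its keys is binomial with parameters $k-1$ and $1/2$. A Chernoff bound thus shows that $\bm v$ is spread with probability $1-o(1)$.

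Condition on a spread word $\bm v$. The values of $F$ outside its keys remain independent and fair. Let $\bm v'$ be a word within distance $\gamma k$ of $\bm v$ that has the opposite middle symbol. Since $\bm v$ is spread, the keys of $\bm v'$ differ from each other and from the keys of $\bm v$ at other times. They differ from the keys of $\bm v$ at the same times because of the middle symbol. Hence $\bm v'$ is quiet with probability at most $2^{-(k-1)(1-H_2(p'))}$. There are at most $2^{2kH_2(\gamma)}$ such words, so with probability $1-o(1)$ none is quiet.

Let $\mathcal G$ consist of the quiet words that have no quiet neighbor of this kind. Its probability, averaged over $F$, tends to one. Markov's inequality completes the proof.
\end{proof}

Let $U$ be the uniform law on $\{0,1\}^N$. For $0\le\alpha\le1$, let $U_\alpha$ be the law of the following pair: $\bm s$ is uniform, and $\bm s'$ is obtained by redrawing each bit of $\bm s$ independently with probability $1-\alpha$. We denote relative entropy by $\KL$. The next lemma combines Peres's partition argument \cite{Peres} with the device of conditionally independent copies \cite{ZY}.

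\begin{lemma}\label{lem:pair}
Let $\pi$ be a law on $\{0,1\}^N$ with $\KL(\pi\|U)=\Delta$, let $m\ge2$ be an integer, and put $\alpha=1-1/m$. There is a law $\Pi$ of a pair $(\bm s,\bm s')$, with both marginals $\pi$, such that $\KL(\Pi\|U_\alpha)\le2^m\Delta$ and every half-space separates $\bm s$ from $\bm s'$ with probability at most $1/\sqrt m$.
\end{lemma}

\begin{proof}
Assign the $N$ coordinates independently and uniformly to $m$ groups. Given the assignment, split a sample of $\pi$ into its parts $X_1,\ldots,X_m$. For $i=1,\ldots,m$ in turn, replace $X_i$ by two copies $X_i^0$ and $X_i^1$, drawn independently from its conditional law given all other variables present at that stage. By the chain rule, each replacement at most doubles the relative entropy from the uniform law. Keeping only one of the two copies restores the previous joint law. Hence the final collection has relative entropy at most $2^m\Delta$, and for each $\bm e\in\{0,1\}^m$ the word $\bm s^{\bm e}=(X_1^{e_1},\ldots,X_m^{e_m})$ has law $\pi$.

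Choose a uniformly random oriented edge $(\bm e,\bm e')$ of $\{0,1\}^m$, and let $(\bm s,\bm s')=(\bm s^{\bm e},\bm s^{\bm e'})$. If the collection were uniform, this pair would have law $U_\alpha$. The data processing inequality therefore gives the entropy bound.

For a fixed collection, $\bm x\cdot\bm s^{\bm e}$ is an affine function of $\bm e$. A half-space thus induces a $\pm1$-valued function of $\bm e$ that is increasing or decreasing in each coordinate. The fraction of edges that it cuts in direction $i$ is the modulus of its $i$th linear Fourier coefficient. The squares of these coefficients sum to at most one, so the average of their moduli is at most $1/\sqrt m$.
\end{proof}

We also need the two-function hypercontractive inequality \cite{ODonnell}. It states that $\an{g(\bm s)g'(\bm s')}_{U_\alpha}\le\|g\|_{1+\alpha}\|g'\|_{1+\alpha}$, where the norms are taken under $U$. Let $\Pi'$ be any law of a pair, with marginals $\pi_1$ and $\pi_2$. Take $g=(\pi_1/U)^{1/(1+\alpha)}$ and $g'=(\pi_2/U)^{1/(1+\alpha)}$ in the variational formula for relative entropy. This gives the known entropic form
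\begin{equation}
\KL(\Pi'\|U_\alpha)\ge\frac{\KL(\pi_1\|U)+\KL(\pi_2\|U)}{1+\alpha}.
\label{eq:hyper}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:any}]
Put $h=H_2(p)$. Choose an integer $m\ge2$ with $4KL/(\gamma\sqrt m)\le h/8$, and let the cell length now be $b=\lceil32m/h\rceil$. Choose $0<\delta<1/2$ so that
\begin{equation}
\frac{8\delta}\gamma\le\frac h8,\qquad 2^{m+2}H_2(\delta)\le\frac h{8m}.
\label{eq:delta}
\end{equation}
Let $k\ge b$ be so large that $2b\eta_k\le h/8$, and let $F$ be as in Lemma~\ref{lem:distance}. Suppose that some code has $R\le h+\delta$ and $D\le\delta$. We may assume that $b$ divides $M$ and that $4k/M\le h/8$.

We have $H(\bm y)\ge Mh$, and Fano's inequality gives $H(\bm y|\bm s)\le MH_2(\delta)$. The law $\pi$ of the compressed word therefore has
\begin{equation}
\Delta=N-H(\bm s)\le M\delta+MH_2(\delta)\le2MH_2(\delta).
\label{eq:deficit}
\end{equation}
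Draw $(\bm s,\bm s')$ as in Lemma~\ref{lem:pair}. Then draw $\bm y$ and $\bm y'$ from the conditional laws of the message given that its compressed word is $\bm s$ or $\bm s'$, respectively. Both have the law of the source. Each output of the code is determined by at most $KL$ half-spaces, so
\begin{equation}
\an{d(\bm y,\bm y')}\le M\big(KL/\sqrt m+2\delta\big).
\end{equation}

We next show that $\bm y$ and $\bm y'$ agree exactly on most cells. At most a fraction $4k/M$ of the cells contain one of the first or last $k$ positions. Suppose that the messages differ somewhere in one of the other cells. Then one of two things happens. Either one of the $2b$ words of length $2k-1$ of $\bm y$ and $\bm y'$ centered in the cell lies outside $\mathcal G$, or the messages differ in more than $\gamma k$ positions within distance $k-1$ of the cell. Each position is that close to at most $4k/b$ cells. The expected fraction of cells with a disagreement is hence at most
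\[
\frac{4k}M+2b\eta_k+\frac4\gamma\Big(\frac{KL}{\sqrt m}+2\delta\Big)\le\frac h2 .
\]

Let $W$ record the set of cells on which the messages agree, together with their common symbols there. Given $W$, at most $Mh/2$ symbols of $\bm y$ are unknown on average. On the other hand, $W$ is determined by either message and one bit per cell. Thus
\begin{equation}
H(W)\ge\frac{Mh}2,\qquad
\max\{H(W|\bm s),H(W|\bm s')\}\le MH_2(\delta)+\frac Mb .
\label{eq:common}
\end{equation}
So $W$ is a large piece of information that $\bm s$ and $\bm s'$ nearly have in common, in the sense of G\'acs and K\"orner \cite{GK}. A pair close to $U_\alpha$ cannot have this property. To see this, apply Eq.~(\ref{eq:hyper}) to the conditional law of the pair given $W$, and average over $W$. After dropping nonnegative terms on the right, we get
\[
\KL(\Pi\|U_\alpha)+I(W;\bm s,\bm s')\ge\frac{I(W;\bm s)+I(W;\bm s')}{1+\alpha},
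\]
and therefore
\[
2^m\Delta+H(W)\ge\frac2{1+\alpha}\Big(H(W)-MH_2(\delta)-\frac Mb\Big).
\]
Since $1+1/(2m)\le2/(1+\alpha)\le2$, Eqs.~(\ref{eq:deficit}), (\ref{eq:common}) and (\ref{eq:delta}) imply
\[
\frac h{4m}\le(2^{m+1}+2)H_2(\delta)+\frac2b\le\frac h{8m}+\frac h{16m}.
\]
This is a contradiction.
\end{proof}

\section{SUMMARY AND DISCUSSION}

We have shown that correlating the connection vectors does not turn a perceptron code into a general compressor for messages with memory. Fix the numbers of thresholds and hidden units. Then a typical long shift register, driven by bits of any nontrivial bias, forces a positive gap to the rate-distortion function at small distortion. For rare flips and the register lengths of Theorem~\ref{th:main}, the code is hardly better than guessing even at an arbitrarily large multiple of the entropy rate. The obstacle lies in the decoder, so a better encoding algorithm cannot remove it.

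Proposition~\ref{prop:replica} may be useful for other sources and codes. It uses the source only through the multi-overlaps of independent messages. It uses the decoder only through the number of inputs and the multiplier norms of the outputs. Any new decoder that is to do well on the sources of Theorem~\ref{th:main} must therefore have outputs with large multiplier norms.

Several questions remain open. Theorem~\ref{th:main} is asymptotic: its factor exceeds one only for extremely small $p$, and the rates involved are small in absolute terms. The gap in Theorem~\ref{th:any} is also very small. The true loss factor for nearly lossless compression lies between $\lambda/(\ln\lambda)^5$ and the value $1/H_2(p)$ that corresponds to no compression, and we do not know where. Finally, our sources have a memory that grows with $K$ and $L$. The theorems do not decide whether finitely many thresholds can attain the rate-distortion function of the first-order symmetric Markov source \cite{Gray}.

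\end{document}
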